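# Reinforcement Learning from Arbitrary Specifications: Universal Exploration of Finite MDPs with Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Probably Approximately Correct (PAC) guarantees for reinforcement learning from infinite-horizon specifications need an extra parameter, such as the expected conditional distance (ECD), a mixing time, or a minimum transition probability. Each parameter has come with its own exploration algorithm. We show that in finite Markov decision processes (MDPs) with resets, one algorithm can replace them all. It is given only the states $S$, the actions $A$, and the initial state. For every MDP and every learner, with probability at least $1-\delta$, its first $\tilde O(|S||A|N/\delta)$ steps contain all the samples needed to replay the first $N$ steps of that learner. This cost is optimal up to logarithmic factors when $|A|\ge2$, $\delta\le1/8$, and $|S|$ and $N$ exceed polylogarithmic thresholds.

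We then identify, for every specification and every class of environments, a quantity that determines the sample complexity of learning with a stopping rule on each individual environment. The characterization is information-theoretic. It holds up to a factor $\tilde O(|S|^2|A|/p^2)$ and an additive $3p$ in accuracy, where $p$ is the error probability. For certifying a reachability probability without prior knowledge, the quantity is bounded above and below in terms of ECD.

## 1. Introduction

In reinforcement learning (RL) from logical specifications, an agent samples an unknown environment in order to find a policy whose runs are likely to satisfy a given property. No number of samples suffices for all environments, even when the property is reachability (Yang et al., 2021; Alur et al., 2022).

Positive results therefore introduce a parameter. Svoboda, Bansal & Chatterjee (2024) proposed the *expected conditional distance* (ECD), which charges a policy only for the length of its successful runs. They gave a learner for reachability that is polynomial in the ECD. They also exhibited an environment on which the number of samples must grow with the ECD, and concluded that this parameter is necessary and sufficient.

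Their aim was a method that learns without assumptions on the environment, together with the right measure of its cost. Two parts of this aim remain open. Exploration is still designed anew for each specification and each parameter. Also, a worst-case lower bound does not rule out a better parameter, with a much faster algorithm, on the environment at hand.

Our central result is that exploration can be solved once for all specifications and parameters. We construct an explorer whose samples can be handed to any other learner, and that learner then behaves as if it had controlled the simulator itself. The other learner may pursue any objective, rely on any assumption, or know the transition probabilities.

We make three contributions, all for finite MDPs with resets.

1. **Lower bound.** Simulating every $N$-step learner with error $\delta$ takes $\Omega\big(|S||A|N/(\delta\log(1/\delta))\big)$ steps, under mild conditions on the parameters (Theorem 4.1).
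2. **Algorithm.** One deterministic explorer, which is given neither $N$ nor $\delta$, needs only $\tilde O(|S||A|N/\delta)$ steps (Theorem 5.7). The bound has no additive term and no dependence on the transition probabilities.
3. **Instance-wise guarantees.** For every specification and class of environments, this explorer with a suitable stopping rule competes with every sound learner on every environment. The overhead is polynomial and the loss in accuracy is small (Theorem 6.2). The stopping rule need not be computationally efficient. For certifying reachability without prior knowledge, ECD turns out to be necessary on every environment (Theorem 6.4).

**Outline.** Section 2 fixes notation and Section 3 defines universal exploration. Sections 4 and 5 give the lower bound and the algorithm. Section 6 derives the PAC guarantees.

### 1.1. Related Work

PAC algorithms for temporal specifications have used the transition graph (Fu & Topcu, 2014), the minimum transition probability (Ashok et al., 2019), a mixing-type time (Perez et al., 2023), and ECD (Svoboda et al., 2024). Later work extends ECD to turn-based games (Asadi et al., 2026) and studies convergence in the limit (Palasamudram et al., 2026).

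The closest line of work is reward-free exploration, which learns a model that is adequate for all rewards (Jin et al., 2020; Zhang, Du & Ji, 2020; Ménard et al., 2021). Treating the whole life of a learner as one episode suggests a simulator of this kind with polynomial overhead. However, learning such a model requires a number of episodes quadratic in $|S|$. Algorithms that only seek coverage of the state-action pairs carry additive burn-in terms (Tarbouriech et al., 2021; Al-Marjani et al., 2023; Li et al., 2024; Ridel & Cohen, 2026; see also Chen & Zhang, 2026). Our problem is already meaningful for constant $\delta$, where there is no small accuracy parameter to absorb such terms.

Comparing experiments by whether one can simulate the other goes back to Blackwell (1953) and Le Cam (1964). Replaying a learner from one queue per state-action pair is the evaluation method of Mandel et al. (2016). We ask how to fill those queues. The quantity in Section 6 is a local modulus of continuity, in the tradition of Donoho & Liu (1991) and Foster et al. (2021).

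Our algorithm lowers optimistic values monotonically, as in Korf (1990), and uses rewards inverse to the visit counts, as in Ménard et al. (2021). It estimates differences of value functions on fresh samples, as in variance reduction (Sidford et al., 2018; Zhang, Zhou & Ji, 2020). It arranges these differences dyadically, as in continual counting (Dwork et al., 2010). The main step of our analysis bounds the cost of this scheme by the entropy produced along the trajectory.

## 2. Preliminaries

### 2.1. Specifications in Markov Decision Processes

**Markov decision processes.** An MDP $\mathcal M=(S,A,s_0,P)$ has finite sets of states and actions, an initial state, and transition probabilities. For a pair $e=(s,a)$, let $P_e$ be the law of the next state. For $f:S\to\mathbb R$, let $P_ef$ and $\mathrm{Var}_e(f)$ be the mean and variance of $f$ under $P_e$.

**Policies and specifications.** A policy maps finite runs to distributions over actions. A specification $\mathcal L$ is a measurable set of infinite runs, and $J^{\mathcal M}_{\mathcal L}(\pi)$ is its probability under the policy $\pi$. By Kuhn's theorem, drawing a policy at random before the run is equivalent to following a single policy, which does not depend on $P$.

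**Expected conditional distance.** For a target set $T\subseteq S$ with hitting time $\tau$, put
$$J_T^{\mathcal M}(\pi)=\Pr(\tau<\infty),\qquad \mathsf{ECD}_T^{\mathcal M}(\pi)=\mathbb E[\tau\,;\,\tau<\infty].$$
Here and below, $\mathbb E[X;F]$ means $\mathbb E[X\mathbf 1_F]$.

### 2.2. Reinforcement Learning

**Simulator.** The learner knows $S$, $A$ and $s_0$. In each step it plays an action or resets the simulator. We treat $\mathsf{reset}$ as an additional action that leads to $s_0$, so there are $d=|S|(|A|+1)$ *pairs*.

**Strategies.** A *strategy* is any adaptive, possibly randomized rule for operating the simulator from $s_0$. Every learning algorithm is a strategy. Its $N$-step *transcript* lists the pairs $e_0,\dots,e_{N-1}$ that it used and their outcomes.

**Tapes.** We realize the simulator with one infinite *tape* per pair. The tape of $e$ holds independent draws from $P_e$, and the $i$-th use of $e$ returns its $i$-th entry. Given the history up to any time, the unread entries are again independent draws.

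The notation $\tilde O$ hides factors polylogarithmic in the displayed parameters.

## 3. Universal Exploration

**Definition 3.1 (Universal explorer).** A strategy $\mathcal U$ is *$(N,\delta)$-universal within $H$ steps* if every strategy $\mathcal B$ has a randomized map $\Phi_{\mathcal B}$ with the following property. In every MDP on $(S,A,s_0)$, applying $\Phi_{\mathcal B}$ to the $H$-step transcript of $\mathcal U$ gives a law within total variation $\delta$ of the $N$-step transcript of $\mathcal B$.

The map may depend on $\mathcal B$ but not on the MDP. The explorer depends on neither.

**Replay.** Our algorithm needs only the simplest map. Run $\mathcal B$, and answer its $i$-th use of a pair with the $i$-th outcome that $\mathcal U$ recorded for that pair. The replay *fails* if this outcome is missing. This amounts to running both strategies on the same tapes. Hence, unless it fails, replay produces exactly the transcript of a true run of $\mathcal B$.

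**Key intuition.** The explorer should continue until no strategy can quickly use up the samples of any pair. The next definition makes this precise.

**Definition 3.2 (Saturation).** A fixed vector $n$ of counts, one for each pair, is *$\gamma$-saturated* in $\mathcal M$ if for every strategy and every $N$,
$$\mathbb E\Big[\min\Big\{1,\ \sum_{t<N}\frac1{1+n(e_t)}\Big\}\Big]\le (N+1)\gamma .$$

If a strategy uses some pair $e$ more than $n(e)$ times, then the sum is at least $1$. Saturation allows small counts on pairs that are hard to reach, and it is preserved when counts increase.

## 4. Lower Bound for Universal Exploration

**Key ideas.** A rare transition opens a one-way passage through several stages, and each stage reveals one bit of the learner's choice. A learner needs to enter only once. The explorer does not know which bits will be requested, so it must enter many times.

**Theorem 4.1 (Lower bound).** *Let $\delta\le1/8$ and $k=\lceil3\log_2(1/\delta)\rceil$. Suppose that $|A|\ge2$, $|S|\ge8k^2$ and $N\ge2k\log_2|S|$. If a strategy is $(N,\delta)$-universal within $H$ steps, then*
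$$H\ge\frac{|S||A|N}{1400\,k\,\delta}.$$

*Proof.* Let $h$ be the largest integer with $4k2^h\le|S|$. Then $2^h>|S|/(8k)\ge k$. Put $K=2^h|A|$ and $q=16\delta/N$.

The MDP has $k$ stages. Each stage consists of a complete binary tree of depth $h$ and two *bit states*. At an inner node, the first action leads to the left child and the other actions in $A$ lead to the right child. Each of the $K$ leaf-action pairs $e$ carries a bit $b_e$ and leads to the corresponding bit state. Bit states lead to the root of the next stage, and those of the last stage are absorbing. From $s_0$, every action in $A$ enters the first stage with probability $q$ and otherwise stays at $s_0$. This uses at most $4k2^h$ states. Any remaining states are isolated.

For a choice $\vec e=(e^1,\dots,e^k)$ of one leaf-action pair per stage, let $\mathcal B_{\vec e}$ wait until it enters and then pass through these pairs. Call a transcript *correct* if, for each $i$, it uses $e^i$ and the first such use shows the bit $b_{e^i}$. The passage takes at most $k(h+2)\le\lfloor N/2\rfloor$ steps. So the transcript of $\mathcal B_{\vec e}$ is correct with probability at least $1-\exp(-qN/2)\ge4\delta$. By universality, the simulated transcript is correct with probability at least $3\delta$.

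Now draw the bits and $\vec e$ uniformly and independently, and suppose that $Hq\le K/(4\mathrm e)$, where $\mathrm e$ is Euler's number. The number of times the explorer enters is dominated by a binomial variable with parameters $H$ and $q$. It reaches $K/2$ with probability at most $(2\mathrm eHq/K)^{K/2}\le2^{-k}\le\delta$.

Otherwise, at least half of the leaf-action pairs in every stage are untried. Given the explorer's transcript, their bits are independent and uniform. If $u$ of the pairs $e^i$ are untried, the simulated transcript is therefore correct with probability at most $2^{-u}$. Averaging over $\vec e$ gives at most $(3/4)^k\le\delta$.

The total probability is at most $2\delta$, a contradiction. Hence $H>K/(4\mathrm eq)$, which implies the stated bound. □

## 5. Algorithm for Universal Exploration

Section 5.1 gives a procedure that collects saturated counts, and Section 5.2 bounds its running time. Section 5.3 turns it into a universal explorer.

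### 5.1. Collecting saturated counts

**Algorithm overview.** The procedure $\mathrm{Saturate}$ pays itself $1/(1+n(e))$ for using the pair $e$, and charges itself $\gamma$ per step. It keeps an optimistic value $V_t(s)\in[0,1]$ for each state, acts greedily, and halts when no action looks profitable. Values start at $1$ and only decrease.

The difficulty is to estimate $P_eV_t$, because $V_t$ depends on the earlier samples of $e$. A union bound over all possible value functions would cost a factor $|S|$. Instead, we split $1-V_t$ into logarithmically many past decrements. Each decrement is estimated only from samples drawn after it was fixed.

**Algorithm details.** The inputs are $\gamma>0$ and a cutoff $H=2^\Lambda\ge\max\{4,d\}$. Write $t[j]=2^j\lfloor t/2^j\rfloor$. A *level-$j$ window* is an interval of times on which $t[j]$ is constant. For $t<H$ and $0\le j<\Lambda$, put
$$\Delta_{j,t}=V_{t[j+1]}-V_{t[j]}\ge0,\qquad\text{so that}\qquad V_t=1-\sum_{j<\Lambda}\Delta_{j,t}.$$
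The function $\Delta_{j,t}$ is known when the level-$j$ window of $t$ begins, and it does not change within that window.

Let $G=50\Lambda$. Suppose that the pair $e$ was used $m$ times during $[t[j],t)$, and let $\kappa=\lfloor m/G\rfloor$. Deal the first $G\kappa$ outcomes in turn into $G$ groups of size $\kappa$, and define
$$L_{j,t}(e)=\frac1{\kappa+1}\ \min_{\text{groups}}\ \sum_{y\in\text{group}}\Delta_{j,t}(y).$$
Finally, let $n_t(e)$ count the uses of $e$ before time $t$ in the current call, and let $r_t(e)=1/(1+n_t(e))$.

**Algorithm 1** $\mathrm{Saturate}(H,\gamma)$, started in $s_0$.

```
V_0(s) ← 1 for every state s
for t = 0, 1, ..., H−1 do
    for a in A ∪ {reset} do
        Q_t(s_t,a) ← r_t(s_t,a) + 1 − Σ_j L_{j,t}(s_t,a) − γ
    end for
    a_t ← an action maximizing Q_t(s_t,·);   e_t ← (s_t,a_t)
    if Q_t(e_t) ≤ 0 then halt
    V_{t+1} ← V_t;   V_{t+1}(s_t) ← min{V_t(s_t), Q_t(e_t)}
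    s_{t+1} ← outcome of playing a_t
end for
```

**Theoretical guarantees.** Call time $t$ *valid* if $L_{j,t}(e)\le P_e\Delta_{j,t}$ for all $j$ and $e$. At a valid time,
$$Q_t(e)\ge r_t(e)+P_eV_t-\gamma\qquad\text{for every pair $e$ at $s_t$.}\tag{1}$$

We use the following theorem of Feige (2006). If $X_1,\dots,X_\kappa$ are independent nonnegative random variables with mean $1$, then $\Pr(X_1+\dots+X_\kappa<\kappa+1)\ge1/13$.

**Lemma 5.1 (Valid estimates).** *With probability at least $7/8$, all times of a call are valid.*

*Proof.* Fix a level, a window, a pair $e$, and $\kappa\ge1$. Condition on the history at the start of the window. The decrement is now a fixed function, with mean $\mu$ under $P_e$, and the groups consist of the next $G\kappa$ entries of the tape of $e$.

If $\mu=0$, the estimate is $0$ almost surely. Otherwise, by Feige's theorem, each group independently has sum below $(\kappa+1)\mu$ with probability at least $1/13$. So the estimate exceeds $\mu$ with probability at most $(12/13)^G\le H^{-5}$.

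Each level has at most $H$ relevant combinations of a window and a value of $\kappa$. A union bound over at most $d\Lambda H\le H^3$ cases gives failure probability at most $H^{-2}\le1/8$. □

**Lemma 5.2 (Certificate).** *If all times before $t$ are valid, then for every pair $e=(s,a)$,*
$$V_t(s)\ge\min\{1,\ r_t(e)+P_eV_t-\gamma\},\qquad\text{and hence}\qquad P_eV_t\le V_t(s)+\gamma.\tag{2}$$
*If $t$ is also valid and the call halts at $t$, then $n_t$ is $\gamma$-saturated.*

*Proof.* Either $V_t(s)=1$, or $V_t(s)=\max_{a'}Q_u(s,a')$ for some $u<t$. In the second case (2) follows from (1), since $r_u\ge r_t$ and $V_u\ge V_t$.

If the call halts at $t$, then (1) for the reset action gives $V_t(s_0)\le\gamma$. Hold $V=V_t$ and $r=r_t$ fixed, and consider a fresh run of any strategy, with states $s'_i$ and pairs $e'_i$. Put
$$R_i=\sum_{u<i}r(e'_u),\qquad X_i=\min\{1,R_i+V(s'_i)\}.$$
Given the past and $e'_i$, Jensen's inequality bounds the mean of $X_{i+1}$ by $\min\{1,R_i+r(e'_i)+P_{e'_i}V\}$. By (2), this is at most $X_i+\gamma$. Since $V\ge0$, we obtain $\mathbb E\min\{1,R_N\}\le\mathbb EX_N\le(N+1)\gamma$. □

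### 5.2. Bounding the running time

Let $\sigma$ be the first time that is invalid, or at which the call halts, or that equals $H$. This is a stopping time. Put $\Gamma=\gamma\,\mathbb E\sigma$. We will show that $\Gamma=O(d\Lambda^9)$.

Let $\varphi(x)=x\ln x$, with $\varphi(0)=0$. The *entropy* of a nonnegative random variable is $\mathrm{Ent}(X)=\mathbb E\varphi(X)-\varphi(\mathbb EX)\ge0$. We write $\mathrm{Ent}_e(f)$ for the entropy of $f$ under $P_e$.

By (2), every old value function is almost a supermartingale, whichever actions are played. The next lemma deduces that differences of such functions produce little entropy.

**Lemma 5.3 (Entropy along the trajectory).** *For $0\le j<i\le\Lambda$ and $f_t=V_{t[i]}-V_{t[j]}$,*
$$\mathbb E\sum_{t<\sigma}\mathrm{Ent}_{e_t}(f_t)\le\Lambda(4\Gamma+2|S|+2)+2 .$$

*Proof.* Fix any level $l$ and let $U_t=V_{t[l]}$. By (2), the quantity $z_t=U_t(s_t)+\gamma-P_{e_t}U_t$ is nonnegative for $t<\sigma$. Since $U_t$ is known at time $t$ and $U_{t+1}\le U_t$,
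$$\mathbb E\sum_{t<\sigma}z_t\le\Gamma+\mathbb E\sum_{t<\sigma}\big(U_t(s_t)-U_{t+1}(s_{t+1})\big)\le\Gamma+1.$$
Also $|P_{e_t}U_t-U_t(s_t)|\le z_t+\gamma$. Applying this to the levels $i$ and $j$ gives
$$\mathbb E\sum_{t<\sigma}|P_{e_t}f_t-f_t(s_t)|\le4\Gamma+2.\tag{3}$$
The value of each state decreases by at most $1$ in total, so
$$\sum_{t<\sigma}|f_t(s_{t+1})-f_{t+1}(s_{t+1})|\le2|S|.\tag{4}$$

In expectation we may replace $\mathrm{Ent}_{e_t}(f_t)$ by $\varphi(f_t(s_{t+1}))-\varphi(P_{e_t}f_t)$. This is the sum of the three terms
$$\varphi(f_{t+1}(s_{t+1}))-\varphi(f_t(s_t)),\qquad \varphi(f_t(s_{t+1}))-\varphi(f_{t+1}(s_{t+1})),\qquad \varphi(f_t(s_t))-\varphi(P_{e_t}f_t).$$
The first term telescopes to at most $0$, because $f_0=0$ and $\varphi\le0$ on $[0,1]$.

For the other two, note that $|\varphi'(z)|\le\ln H+\max\{0,\ln(1/(zH))\}$ on $(0,1]$. Integrating gives $|\varphi(x)-\varphi(y)|\le\Lambda|x-y|+1/H$ for $x,y\in[0,1]$. Now apply (3), (4) and $\sigma\le H$. □

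The estimation error depends on variance, which entropy does not control directly when a decrement is large on a rare event. However, such rare decrements accumulate within longer windows, where they do raise the entropy. The next lemma, proved in Appendix A, expresses this.

**Lemma 5.4 (Variance against entropy).** *Let $1\le\lambda\le\Lambda$, and let $F_0\ge F_1\ge\dots\ge F_{2^\lambda-1}$ be random variables with values in $[0,1]$. Put*
$$D_k=F_{k[1]}-F_k,\qquad \rho_k=\frac1H+\sum_{i=1}^{\lambda}\mathrm{Ent}(F_{k[i]}-F_k).$$
*Then $\sum_k\mathrm{Var}(D_k)/\rho_k\le36\Lambda^2$.*

**Lemma 5.5 (Running time).** *There is an absolute constant $C_0\ge1$ such that $\Gamma\le C_0\,d\Lambda^9$ for every MDP and every $\gamma>0$.*

*Proof.* We first bound $\Gamma$ by the total estimation error, and then bound that error in terms of $\Gamma$.

*Step 1: progress.* Let
$$W_j=\mathbb E\sum_{t<\sigma}\big(P_{e_t}\Delta_{j,t}-L_{j,t}(e_t)\big).$$
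For $t<\sigma$, the inequality $V_{t+1}(s_t)\le Q_t(e_t)$ can be written as
$$\gamma\le r_t(e_t)+\sum_j\big(P_{e_t}\Delta_{j,t}-L_{j,t}(e_t)\big)+P_{e_t}V_t-V_{t+1}(s_t).$$
The rewards sum to at most $d(1+\ln H)\le2d\Lambda$. In expectation, $P_{e_t}V_t-V_{t+1}(s_t)$ may be replaced by
$$\big(V_{t+1}(s_{t+1})-V_t(s_t)\big)+(V_t-V_{t+1})(s_{t+1})+(V_t-V_{t+1})(s_t).$$
These three terms sum to at most $0$, $|S|$ and $|S|$, respectively. Hence
$$\Gamma\le2d\Lambda+2|S|+\sum_{j<\Lambda}W_j.\tag{5}$$

*Step 2: one window.* Fix a level $j$, a pair $e$, and a window $[k2^j,(k+1)2^j)$ that begins before $\sigma$. For $t$ in this window, put
$$\mu_{k,e}=P_e\Delta_{j,t},\qquad v_{k,e}=\mathrm{Var}_e(\Delta_{j,t}),\qquad \rho_{k,e}=\frac1H+\sum_{i=j+1}^{\Lambda}\mathrm{Ent}_e(V_{t[i]}-V_{t[j]}).$$
These numbers are determined when the window begins. Let $m_{k,e}$ be the number of uses of $e$ in the window before $\sigma$.

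Form groups of size $\kappa$ from the entries of the tape of $e$ that are unread when the window begins, whether or not they are read later. Let $Y_\kappa$ be the largest absolute deviation of a group sum from $\kappa\mu_{k,e}$. Given the history at the start of the window, $\mathbb EY_\kappa^2\le G\kappa\,v_{k,e}$.

After $m$ uses of $e$ in the window, the estimate falls short of $\mu_{k,e}$ by at most $(\mu_{k,e}+Y_{\kappa(m)})/(\kappa(m)+1)$, where $\kappa(m)=\lfloor m/G\rfloor$. Moreover, $\sum_{m<H}1/(\kappa(m)+1)\le2G\Lambda$. By Cauchy–Schwarz, the total error of $e$ in this window is at most
$$2G\Lambda\,\mu_{k,e}+\sqrt{m_{k,e}Z_{k,e}},\qquad\text{where}\quad Z_{k,e}=\sum_{m<H}\frac{Y_{\kappa(m)}^2}{(\kappa(m)+1)^2}.$$
The conditional mean of $Z_{k,e}$ at the start of the window is at most $2G^2\Lambda\,v_{k,e}$.

*Step 3: all windows.* The decrements of level $j$ cover disjoint time intervals, so $\sum_k\mu_{k,e}\le1$. A second application of Cauchy–Schwarz gives
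$$W_j\le2G\Lambda d+\Big(\mathbb E\sum_{k,e}m_{k,e}\rho_{k,e}\Big)^{1/2}\Big(\mathbb E\sum_{k,e}\frac{Z_{k,e}}{\rho_{k,e}}\Big)^{1/2}.$$
By Lemma 5.3, the first expectation is $O(\Lambda^2(\Gamma+d))$.

For the second expectation, condition on the start of each window to replace $Z_{k,e}$ by $2G^2\Lambda v_{k,e}$. Then, for each realization of the call and each $e$, apply Lemma 5.4 to $F_k=V_{\min\{k2^j,\sigma\}}$ under the law $P_e$. This bounds the second expectation by $72\,G^2\Lambda^3d$.

Since $G=50\Lambda$, we get $W_j=O\big(\Lambda^{7/2}\sqrt{d(\Gamma+d)}\big)$. By (5),
$$\Gamma+d=O\big(\Lambda^{9/2}\sqrt{d(\Gamma+d)}\big).$$
All constants are absolute and $\Gamma$ is finite, so the lemma follows. □

Put $\gamma_H=8C_0\,d\Lambda^9/H$. Call a run of $\mathrm{Saturate}(H,\gamma_H)$ *successful* if its final counts are $\gamma_H$-saturated.

**Corollary 5.6.** *A call of $\mathrm{Saturate}(H,\gamma_H)$ is successful with probability at least $3/4$.*

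*Proof.* Lemma 5.5 gives $\mathbb E\sigma\le H/8$, so $\Pr(\sigma=H)\le1/8$. By Lemma 5.1, with probability at least $3/4$ the call halts and all its times are valid. Now apply Lemma 5.2. □

### 5.3. Final Algorithm

**Algorithm description.** The explorer $\mathcal U$ works in rounds, one for each power of two $H=2^\Lambda\ge\max\{4,d\}$, in increasing order. In round $H$ it makes $3\Lambda$ calls of $\mathrm{Saturate}(H,\gamma_H)$, each preceded by a reset. It records every outcome.

**Theorem 5.7 (Universal exploration).** *Let $N\ge1$, $\delta\in(0,1)$ and $K=|S||A|N/\delta$. For every MDP and every strategy $\mathcal B$, replaying $N$ steps of $\mathcal B$ from the first $O(K\log^{10}(2K))$ steps of $\mathcal U$ fails with probability at most $\delta$. In particular, $\mathcal U$ is $(N,\delta)$-universal within $\tilde O(|S||A|N/\delta)$ steps, for all $N$ and $\delta$.*

*Proof.* Consider the first round $H$ with $\gamma_H\le\delta/(4(N+1))$. Then $H=O(K\log^9(2K))$, and this round ends after $O(\Lambda H)$ steps in total.

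Saturation refers to fixed counts, whereas the counts of $\mathcal U$ depend on the tapes that $\mathcal B$ reads. We therefore pass to a deterministic vector. Let $n$ be the random final counts of one call. Let $m(e)$ be the largest integer such that $\Pr(n(e)\ge m(e))\ge1/4$.

*The explorer collects $m$.* The $3\Lambda$ calls of the round are independent and identically distributed. So the probability that some pair $e$ receives fewer than $m(e)$ samples is at most
$$d(3/4)^{3\Lambda}\le d/H\le\gamma_H\le\delta/2.$$

*The strategy rarely exceeds $m$.* Let $F$ be the event that $\mathcal B$ uses some pair $e$ more than $m(e)$ times in $N$ steps. To bound $\Pr(F)$, run $\mathcal B$ and one call of $\mathrm{Saturate}$ on independent tapes.

Condition on a transcript of $\mathcal B$ in $F$, and let $e^*$ be a pair that witnesses $F$. We have $\Pr(n(e^*)>m(e^*))<1/4$. By Corollary 5.6, with probability at least $1/2$ the call is successful and $n(e^*)\le m(e^*)$. In that case the transcript of $\mathcal B$ satisfies $\sum_{t<N}1/(1+n(e_t))\ge1$.

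On the other hand, given any successful call, this inequality has probability at most $(N+1)\gamma_H$. Hence $\Pr(F)\le2(N+1)\gamma_H\le\delta/2$.

The event $F$ involves only $\mathcal B$ and the deterministic vector $m$. Its probability is therefore the same when $\mathcal B$ shares its tapes with $\mathcal U$. Outside the two events above, the replay succeeds. □

**Remark 5.8 (Significance).** Theorems 4.1 and 5.7 match up to logarithmic factors. Any PAC algorithm for this simulator that uses $N$ steps can be run offline on the record of $\mathcal U$, at the price of an additional $\delta$ in its failure probability. Apart from this record, $\mathcal U$ stores only $O(d\Lambda^2)$ numbers, and it never builds a transition model.

## 6. Instance-wise PAC Guarantees

We now return to the question of the right parameter. Fix a specification $\mathcal L$ and a class $\mathcal C$ of MDPs on $(S,A,s_0)$. The class represents whatever is known in advance. Fix also a *benchmark* $b:\mathcal C\to[0,1]$, and call $\pi$ *$\varepsilon$-good* for $\mathcal M$ if $J^{\mathcal M}_{\mathcal L}(\pi)\ge b(\mathcal M)-\varepsilon$. If $b$ is the optimal value, the task is PAC learning. If $b$ is a constant, the task is to certify a required satisfaction probability.

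A learner may halt and output a policy. It is *$(\varepsilon,p)$-sound* if, on every $\mathcal M\in\mathcal C$, the probability that it outputs a policy that is not $\varepsilon$-good is at most $p$.

Let $\mathrm{dist}_N(\mathcal M,\mathcal M')$ be the supremum, over all strategies, of the total variation distance between the $N$-step transcripts in the two MDPs.

**Definition 6.1 (Certification time).** The *certification time* $\mathsf{CT}_{\varepsilon,p}(\mathcal M)$ is the least $N\ge1$ such that a single policy is $\varepsilon$-good for every $\mathcal M'\in\mathcal C$ with $\mathrm{dist}_N(\mathcal M,\mathcal M')\le p$. It is infinite if no such $N$ exists.

This definition lets each alternative $\mathcal M'$ be ruled out by its own strategy, chosen with knowledge of both MDPs. The next theorem shows that one explorer, with no such knowledge, rules out all of them at little extra cost.

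**Theorem 6.2 (Instance-wise characterization).** *For all $\mathcal L$, $\mathcal C$, $b$, all $\varepsilon>0$ and all $p\in(0,1)$:*

*(a) If an $(\varepsilon,p)$-sound learner halts on $\mathcal M\in\mathcal C$ within $N\ge1$ steps with probability at least $1-p$, then $\mathsf{CT}_{\varepsilon+3p,\,p}(\mathcal M)\le N$.*

*(b) There is an $(\varepsilon,p)$-sound learner that explores with $\mathcal U$ and, on every $\mathcal M\in\mathcal C$ with finite certification time, halts with probability at least $1-p$ within*
$$\tilde O\big(|S|^2|A|\,p^{-2}\,\mathsf{CT}_{\varepsilon,p}(\mathcal M)\big)$$
*steps.*

The proof uses the squared Hellinger distance $\mathrm{Hel}^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$. The following lemma is a variant of the Hellinger chain rule (cf. Foster et al., 2021) and is proved in Appendix B.

**Lemma 6.3.** *Fix a strategy and MDPs $\mathcal M,\mathcal M'$. Let $x=\mathbb E\min\{1,\sum_{t<N}\mathrm{Hel}^2(P_{e_t},P'_{e_t})\}$, with the expectation taken in $\mathcal M$. Then the two $N$-step transcripts are within total variation $6\sqrt x$.*

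*Proof of Theorem 6.2.* (a) Run the learner for $N$ steps in $\mathcal M$ and take its output, or an arbitrary policy if it has not halted. Let $\bar\pi$ be the policy equivalent to this random choice.

Let $\mathcal M'\in\mathcal C$ satisfy $\mathrm{dist}_N(\mathcal M,\mathcal M')\le p$. Consider the event that, within $N$ steps, the learner outputs a policy that is not $\varepsilon$-good for $\mathcal M'$. It has probability at most $p$ in $\mathcal M'$, and therefore at most $2p$ in $\mathcal M$. Failing to halt in $\mathcal M$ adds at most $p$. Thus $\bar\pi$ is $(\varepsilon+3p)$-good for $\mathcal M'$.

(b) Put $\beta_n=(|S|+2)\ln(n+1)+\ln(2d/p)$. After each round of $\mathcal U$, let $n(e)$ be the total counts and $\hat P_e$ the empirical laws. Let $\mathcal K$ consist of all $\mathcal M'\in\mathcal C$ such that
$$n(e)\,\mathrm{Hel}^2(\hat P_e,P'_e)\le\beta_{n(e)}\qquad\text{whenever }n(e)\ge1.$$
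The learner halts as soon as some policy is $\varepsilon$-good for every member of $\mathcal K$, and outputs such a policy.

By the method of types, the empirical law $\hat P$ of $n$ draws from $P$ satisfies $\Pr(n\,\mathrm{KL}(\hat P\|P)>\beta)\le(n+1)^{|S|}\exp(-\beta)$ (Cover & Thomas, 2006, Theorem 11.2.1). Also $\mathrm{Hel}^2\le\mathrm{KL}$. A union bound over all tapes and prefix lengths shows that, with probability at least $1-p/2$, we have $\mathcal M\in\mathcal K$ after every round. This proves soundness.

Let $N=\mathsf{CT}_{\varepsilon,p}(\mathcal M)$. For round $H$, let $\beta$ be the value of $\beta_n$ at the largest possible number of steps up to the end of that round. Take the first round with $288\,\beta(N+1)\gamma_H\le p^2$. It ends within the claimed number of steps. It contains a successful call except with probability $4^{-3\Lambda}\le\gamma_H\le p/2$, and in that case the total counts are $\gamma_H$-saturated.

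Suppose both good events hold, and let $\mathcal M'\in\mathcal K$. The triangle inequality for the Hellinger distance gives $\mathrm{Hel}^2(P_e,P'_e)\le8\beta/(1+n(e))$ when $n(e)\ge1$. The same bound is trivial when $n(e)=0$. By saturation and Lemma 6.3,
$$\mathrm{dist}_N(\mathcal M,\mathcal M')\le6\sqrt{8\beta(N+1)\gamma_H}\le p.$$
By the choice of $N$, one policy is $\varepsilon$-good for all of $\mathcal K$. So the learner has halted by the end of this round. □

Finally, we evaluate the certification time in the setting of Svoboda et al. (2024). We adopt their convention that a policy may *give up*, by an action leading to an absorbing non-target state. Let
$$\ell_{\mathcal M}(x)=\inf\{\mathsf{ECD}^{\mathcal M}_T(\pi):J_T^{\mathcal M}(\pi)\ge x\},\qquad \inf\emptyset=\infty.$$

**Theorem 6.4 (ECD on every instance).** *Let the specification be reachability of $T$, let $\mathcal C$ consist of all MDPs with the give-up action, and let the benchmark be a constant $v$. Then for every $\mathcal M\in\mathcal C$,*
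$$p\cdot\ell_{\mathcal M}(v-\varepsilon)\ \le\ \mathsf{CT}_{\varepsilon,p}(\mathcal M)\ \le\ \frac{\ell_{\mathcal M}(v-\varepsilon+2p)}{p}+1 .$$

*Proof.* For the left inequality, suppose $N=\mathsf{CT}_{\varepsilon,p}(\mathcal M)$ is finite, and let $\pi$ witness it. Obtain $\mathcal M'$ from $\mathcal M$ by diverting every non-reset step to the absorbing state with probability $p/N$. Then $\mathrm{dist}_N(\mathcal M,\mathcal M')\le p$, so $J_T^{\mathcal M'}(\pi)\ge v-\varepsilon$.

Let $\pi'$ follow $\pi$ but give up with probability $p/N$ at each step. Then $J^{\mathcal M}_T(\pi')=J_T^{\mathcal M'}(\pi)$, and $\mathsf{ECD}^{\mathcal M}_T(\pi')\le\max_t t(1-p/N)^t\le N/p$.

For the right inequality, let $N$ be the least integer above $\ell_{\mathcal M}(v-\varepsilon+2p)/p$, assuming this is finite. Some policy has value at least $v-\varepsilon+2p$ and ECD at most $pN$. By Markov's inequality, it reaches $T$ within $N$ steps with probability at least $v-\varepsilon+p$. It is therefore $\varepsilon$-good for every $\mathcal M'\in\mathcal C$ with $\mathrm{dist}_N(\mathcal M,\mathcal M')\le p$. □

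**Remark 6.5 (Significance).** Apply Theorem 6.2(b) with accuracy $\varepsilon+3p$. On every $\mathcal M$, the resulting learner is within a factor $\tilde O(|S|^2|A|/p^2)$ of every $(\varepsilon,p)$-sound learner, including one designed for $\mathcal M$. The hidden logarithms include that learner's number of steps. No new parameter can therefore save more than this factor, apart from the slack in accuracy.

Theorems 6.2(a) and 6.4 also strengthen the necessity of ECD. On every MDP, an $(\varepsilon,p)$-sound certifier without prior knowledge needs at least $p\,\ell_{\mathcal M}(v-\varepsilon-3p)$ steps to halt with probability $1-p$.

## 7. Concluding remarks

In a finite MDP with resets, exploration can be separated from both the specification and the assumptions. The price is a factor $|S||A|/\delta$, up to logarithms. Prior knowledge is then needed only to decide when to stop and which policy to return.

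Three questions remain open: (a) how far the logarithmic factors, which we have not optimized, can be reduced; (b) whether the factor $|S|^2$ in Theorem 6.2 can be lowered to $|S|$; and (c) for which classes and specifications the stopping rule can be evaluated in polynomial time.

## Impact Statement

The results are mathematical, and we foresee no direct societal effect. The explorer deliberately seeks rarely tried actions, so it is intended for simulators and not for systems on which exploration is unsafe.

## A. Proof of Lemma 5.4

Let $X\ge0$ have mean $\mu>0$. Since $\varphi''(z)=1/z$, Taylor's theorem gives
$$\mathrm{Ent}(X)\ge\mathbb E\Big[\frac{(X-\mu)^2}{2\max\{X,\mu\}}\Big].$$
This has two consequences, which also hold trivially when $\mu=0$:
$$\mathbb E[(X-\mu)^2;X\le2\mu]\le4\mu\,\mathrm{Ent}(X),\qquad \mathbb E[X;X>2\mu]\le8\,\mathrm{Ent}(X).\tag{6}$$

A *block* is a dyadic interval of indices of size $2^i$, with $1\le i\le\lambda$. For a block $B$, put $\theta_B=2\,\mathbb E[F_{\min B}-F_{\max B}]$. Let $\theta_B^+$ be the value of $\theta$ at the parent of $B$, with $\theta^+_B=2$ for the largest block. Among the blocks of one size, the numbers $\theta_B$ sum to at most $2$. Hence the numbers $\theta_B^+$ sum to at most $4$. For $k\in B$, put
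$$q_{B,k}=\mathbb E[D_k;D_k>\theta_B].$$

For even $k$ we have $D_k=0$. For odd $k$, the smallest block containing $k$ has $\theta_B=2\,\mathbb ED_k$. On the event $D_k>2\,\mathbb ED_k$, take the largest block $B\ni k$ with $D_k>\theta_B$. Then $(D_k-\mathbb ED_k)^2\le D_k^2\le\theta_B^+D_k$. On the complementary event, use the first part of (6) and $\mathrm{Ent}(D_k)\le\rho_k$. Together these give
$$\mathrm{Var}(D_k)\le4\rho_k\,\mathbb ED_k+\sum_{B\ni k}\theta_B^+\,q_{B,k}.\tag{7}$$

Fix a block $B$ and an index $k\in B$, and let $X=F_{\min B}-F_k$. Then $\mathrm{Ent}(X)$ is one of the terms of $\rho_k$. Moreover $2\,\mathbb EX\le\theta_B$ and $X\ge\sum_{l\in B,\,l\le k}D_l$. By the second part of (6),
$$\bar q_{B,k}:=\sum_{l\in B,\ l\le k}q_{B,l}\le\mathbb E[X;X>\theta_B]\le8\,\mathrm{Ent}(X).$$
Thus $\rho_k\ge(1/H+\bar q_{B,k})/8$. Since $\bar q_{B,k}\le1$, comparison with an integral gives
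$$\sum_{k\in B}\frac{q_{B,k}}{\rho_k}\le8\sum_{k\in B}\frac{q_{B,k}}{1/H+\bar q_{B,k}}\le8\ln(1+H)\le8\Lambda.$$

Divide (7) by $\rho_k$ and sum over $k$. Using $\sum_k\mathbb ED_k\le1$, the total is at most $4+\lambda\cdot4\cdot8\Lambda\le36\Lambda^2$. □

## B. Proof of Lemma 6.3

Write $h_t=\mathrm{Hel}^2(P_{e_t},P'_{e_t})$. All expectations are taken in $\mathcal M$. Let $\nu$ be the first $t<N$ with $h_0+\dots+h_t>1/2$, and let $\nu=N$ if there is none. If $\nu<N$, stop the transcript after $e_\nu$ is chosen and before its outcome is seen. By Markov's inequality, $\Pr(\nu<N)\le2x$.

Put
$$Z=\prod_{t<\nu}\sqrt{\frac{P'_{e_t}(s_{t+1})}{P_{e_t}(s_{t+1})}},\qquad \Pi=\prod_{t<\nu}(1-h_t)\ge\frac12,\qquad Y=\frac1\Pi-1.$$
Then $0\le Y\le1$. Also $Y\le2\sum_{t<\nu}h_t$, so $\mathbb EY\le2x$.

The factor of $Z$ at time $t$ has conditional mean $1-h_t$. Hence $\mathbb E[Z/\Pi]=1$, that is, $1-\mathbb EZ=\mathbb E[ZY]$. We have $Z\le2+(Z-1)^2/4$. Since $\mathbb EZ^2\le1$, we also have $\mathbb E(Z-1)^2\le2(1-\mathbb EZ)$. Therefore
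$$1-\mathbb EZ\le4x+\tfrac12(1-\mathbb EZ),$$
and so $1-\mathbb EZ\le8x$.

The quantity $1-\mathbb EZ$ is the squared Hellinger distance between the two stopped transcripts. Their total variation distance is thus at most $\sqrt{2\cdot8x}=4\sqrt x$. Couple them optimally. If they agree and $\nu=N$, the full transcripts agree as well. The distance between the full transcripts is therefore at most $4\sqrt x+2x\le6\sqrt x$. □
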